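# Error and Breakdown of Corrected Least Squares after Correlation Screening with Noisy or Missing Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two stage estimator of Kaul, Koul, Chawla and Lahiri (2016) keeps the $a$ covariates most correlated with the response and fits bias corrected least squares to them on the same data. We ask how large $a$ may be and what each superfluous covariate costs. For Gaussian designs the answers depend on the fraction $\eta$ of the response variance left unexplained by the true covariates. The logarithmic cost of a false positive carries a factor $\eta^2$. The estimator ceases to exist at a size of order $n\{\eta+1/\sqrt{\log(p/n)}\}$, where $n$ is the sample size and $p$ the dimension, so a less noisy response brings an earlier breakdown. We obtain exact constants for isotropic designs, with additive errors or missing covariates. The error is not monotone in $a$. For additive errors, a classical modification of the refit can be asymptotically orthogonal to the truth at moderate $a$, and yet recover its direction with an accuracy free of $p$ once enough further false positives are admitted.

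**Keywords:** Correlation Screening, Measurement Error, Missing Data, Selection Bias.

## 1. Introduction

Least squares is biased when covariates are noisy or partly missing. The usual remedy subtracts the error covariance from the Gram matrix; see Fuller (1987). In high dimensions the corrected matrix is indefinite, and Loh and Wainwright (2012) control it by an $\ell_1$ penalty and constraint. Kaul, Koul, Chawla and Lahiri (2016), KKCL below, instead retain $a$ covariates by correlation screening and minimize the corrected loss over them without a penalty.

Suppose the retained set consists of the $s$ relevant covariates and $m$ others. KKCL bound the squared error by a multiple of $(s+m\log p)/n$. Like the bound of Belloni and Chernozhukov (2013) for clean data, this comes from a union over all possible sets of false positives. It needs $m\log p$ to be small relative to $n$, and the tuning grid of KKCL ends at $a=n/\log p$.

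Screening is often more generous than this. Fan and Lv (2008) suggest $a=n/\log n$ or $a=n-1$. Later theory for screening under measurement error, such as Nghiem, Hui, Müller and Welsh (2023), concerns which covariates are retained. We know of no result that determines the error of the corrected refit, or the range of $a$ in which it exists.

Let $\eta=\operatorname{Var}(\varepsilon)/\operatorname{Var}(y)$, where $\varepsilon$ is the error in the regression equation, and let $L=\log(p/n)$. We prove three things.

First, in the range treated by KKCL the squared error is at most of order $\{a+\eta^2m\log(p/m)\}/n$. This is exact, with explicit constants, for isotropic designs. Thus over-selection by a constant factor preserves the oracle rate whenever $\eta^2\log p$ is bounded.

Second, the corrected loss becomes unbounded below at $a\asymp n(\eta+L^{-1/2})$. For small $\eta$ this is the geometric mean of the size $n/L$ permitted by uniform arguments and the size $n$ permitted for a model fixed in advance.

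Third, the bias of a corrected fit with many covariates works against the bias from selection, and cancels it at a size of order $\eta n$ that does not depend on $p$. If the correction is reduced just enough to keep the estimated error variance nonnegative, the cancellation persists at larger sizes. The direction of the estimate then has exactly the law it would have had without selection.

That screening manufactures apparent signal was shown by Freedman (1983). Fan, Guo and Hao (2012) quantify its effect on variance estimation, and Lee and Taylor (2014) give conditional inference after marginal screening. These papers treat clean data, where the loss is convex and neither our breakdown nor our cancellation occurs. The non-monotonicity found here also differs from the double descent analysed by Hastie, Montanari, Rosset and Tibshirani (2022), since it is caused by selection and can occur with $a=o(n)$. Our tools are classical: Gaussian inverse regression (Anderson, 2003), Schur complements, and limits for spiked covariance matrices. The modified refit is described in Fuller (1987, Chapter 2).

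Sections 2 and 3 give the model and assumptions. Section 4 describes what screening does to the retained data, and Section 5 contains the main results. Proofs are in the appendix.

## 2. Model Setup

We have $n$ independent observations from
$$y_i=x_i'\beta_0+\varepsilon_i,\qquad x_i\sim\mathcal N(0,\Sigma_x),\qquad \varepsilon_i\sim\mathcal N(0,\sigma_\varepsilon^2),$$
where $\beta_0\in\mathbb R^p$ has support $T$ of size $s$. In place of $x_i$ we see $z_i$, generated in one of two ways. In both, $x_i$, $w_i$ and $\varepsilon_i$ are independent.

**Additive noise:** $z_i=x_i+w_i$ with $w_i\sim\mathcal N(0,\Sigma_w)$ and $\Sigma_w$ known. Put $\hat\Sigma_w=\Sigma_w$.

**Missing covariates:** $z_{ij}=w_{ij}x_{ij}/q$ with $w_{ij}$ i.i.d. Bernoulli$(q)$. Put $\hat\Sigma_w=(1-q)\operatorname{diag}(Z'Z/n)$, $\nu=(1-q)/q$ and $\Sigma_w=\nu I$.

Here $Z$ has rows $z_i'$, and $X$, $W$ are defined likewise. Dividing by $q$ lets us write the corrected loss of KKCL in one form:
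$$Q(b)=\tfrac12b'\Gamma b-\hat\gamma'b,\qquad \Gamma=Z'Z/n-\hat\Sigma_w,\qquad \hat\gamma=Z'y/n.$$

Correlation screening (**CS**) selects the set $A=\hat T(a)$ of the $a$ largest $|\hat\gamma_j|$. The two stage estimator $\tilde\beta$ minimizes $Q$ over vectors supported on $A$. It exists uniquely if and only if the principal submatrix $\Gamma_A$ is positive definite. The sets $\hat T(a)$ are nested, so under CS this happens exactly for $a<\hat a$, where
$$\hat a=\min\{a:\ \Gamma_{\hat T(a)}\text{ is not positive definite}\}.$$
We call $\hat a$ the *breakdown size*.

## 3. Notation, Assumptions and Conventions

Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. Parameters may depend on $n$ unless called fixed. The norm $\|\cdot\|$ is Euclidean or spectral, $\|b\|_x^2=b'\Sigma_xb$, and $\circ$ is the entrywise product. Vectors supported on $A$ are identified with elements of $\mathbb R^A$.

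We scale the response so that $\operatorname{Var}(y_i)=1$, and write
$$\eta=\sigma_\varepsilon^2,\qquad r=1-\eta=\|\beta_0\|_x^2,\qquad \gamma=\Sigma_x\beta_0,\qquad \Sigma_z=\Sigma_x+\Sigma_w,$$
$$\omega=\beta_0'\Sigma_w\beta_0+\eta r,\qquad m=a-s,\qquad L=\log(p/n).$$

**Assumptions.** Throughout, one of (C1) and (C2) holds, together with (C3) and (C4).

**(C1) Additive errors:** The eigenvalues of $\Sigma_x$ and $\Sigma_w$ lie in $[1/C_0,C_0]$. Unless CS is specified, $A$ is any set of nonrandom size $a$ determined by $(y,\hat\gamma)$.

**(C2) Missing covariates:** $\Sigma_x=I$, $q\in(0,1)$ is fixed, $A$ is chosen by CS, and $s=o(a)$.

**(C3) Sizes:** $r\ge1/C_0$, $a\to\infty$, $a\le n$, $p/n\to\infty$ and $\log p\le n^{1/4}$.

**(C4) Sure screening:** $T\subseteq A$ w.h.p.

We call the model *isotropic* if (C2) holds, or if (C1) holds with $\Sigma_x=I$ and $\Sigma_w=\nu I$ for a fixed $\nu$. In that case $\omega=r(\eta+\nu)$. Positive constants $c,C$ depend only on $C_0$ and $q$. Note that $\omega\asymp1$.

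Theorem 4.1 of KKCL gives conditions for (C4). In the isotropic models it suffices that $\min_{j\in T}|\beta_{0j}|\ge C\sqrt{\log p/n}$, and then $\hat T(s)=T$ w.h.p. All arguments below take place on the event $T\subseteq A$.

## 4. Step 1: The Effect of Screening

Put
$$\hat\sigma=\|y\|/\sqrt n,\qquad h=\hat\gamma/\hat\sigma,\qquad S=Z'Z/n-hh',\qquad K=S-\hat\Sigma_w.$$
Then $\Gamma=hh'+K$. With additive errors, screening affects only the first term, by the following classical fact.

**Lemma 4.1.** *Under (C1), let $\Psi=\Sigma_z-\gamma\gamma'$ and $g=h-\hat\sigma\gamma$. Then $y$, $g$ and $S$ are independent, $g\sim\mathcal N(0,\Psi/n)$, and $nS$ is Wishart with $n-1$ degrees of freedom and scale $\Psi$.*

The selected set will matter through two numbers:
$$d=\frac1n\operatorname{tr}\big(\Sigma_{x,A}^{-1}\Sigma_{z,A}\big),\qquad t=h_A'\Sigma_{x,A}^{-1}h_A-\frac{(h'\beta_0)^2}{r}.$$
The first is an effective dimension per observation. It is of order $a/n$, and equals $(1+\nu)a/n$ in the isotropic models. The second measures the spurious correlation with $y$ that the retained covariates have collected. For a set fixed in advance $t$ is close to $d$. Screening inflates it.

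**Lemma 4.2.**

*(i) $t=O_P\big(\{s+m\log(p/m)\}/n\big)$.*

*(ii) For CS in an isotropic model with $\liminf m/a>0$,*
$$t=(1+o_P(1))\,2(1+\nu)\,m\log(p/m)/n.$$

*(iii) For CS with $aL/n\to\infty$, we have $c\,aL/n\le t\le C\,aL/n$ w.h.p.*

## 5. Step 2: Estimation

The spurious correlation enters the refit with the coefficient
$$\kappa=\eta-\omega d/r.$$
Its first term comes from the noise in the response, and its second from fitting many corrected covariates. The two have opposite signs.

**Theorem 5.1.** *Let $a=O(n/\sqrt L)$ and fix $c_*>0$. The following hold outside an event of vanishing probability.*

*(i) If $1+\kappa t\le-c_*$, then $Q$ is unbounded below on $\mathbb R^A$.*

*(ii) If $1+\kappa t\ge c_*$, then $\tilde\beta$ exists. Writing $\tilde\beta=\theta\beta_0+\beta_\perp$ with $\beta_0'\Sigma_x\beta_\perp=0$,*
$$\theta=\frac{1+o_P(1)}{1+\kappa t},\qquad \|\beta_\perp\|_x^2=(1+o_P(1))\frac{\omega d+\kappa^2t}{(1+\kappa t)^2},\tag{5.1}$$
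$$\|\tilde\beta-\beta_0\|_x^2=(1+o_P(1))\frac{\omega d+\kappa^2t(1+rt)}{(1+\kappa t)^2}+o_P(t^2d^2).\tag{5.2}$$

The first consequence is the cost of a false positive in the range considered by KKCL.

**Corollary 5.1.** *If $a\log p=o(n)$, then*
$$\|\tilde\beta-\beta_0\|^2=O_P\Big(\frac{a+\eta^2m\log(p/m)}n\Big).$$
*For CS in an isotropic model with $\liminf m/a>0$,*
$$\|\tilde\beta-\beta_0\|^2=(1+o_P(1))\,\frac{1+\nu}{n}\Big\{\omega a+2\eta^2m\log\frac pm\Big\}.$$

Take $a$ to be a fixed multiple of $s$, larger than one. In the isotropic additive model the oracle rate $\sqrt{s/n}$ then holds if and only if $\eta^2\log(p/s)=O(1)$. The bound of KKCL gives $\sqrt{s\log p/n}$ here. In their regression simulations $\eta<0.016$ and $p\le750$, so that $2\eta^2\log p<0.004$.

At the scale $n/\sqrt L$ the estimator converges to a multiple of $\beta_0$.

**Corollary 5.2.** *Consider CS in an isotropic model with $s=o(a)$. Suppose $\eta\sqrt L\to\eta_0\in[0,\infty)$ and $(1+\nu)a\sqrt L/n\to u\in(0,\infty)$. If the denominator below is positive, then*
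$$\Big\|\tilde\beta-\frac{\beta_0}{1+2u(\eta_0-\nu u)}\Big\|\to_P0.$$

Let $\eta_0>0$. As $u$ increases, the estimator is first shrunk towards zero. It is consistent again at $u=\eta_0/\nu$, and it is then inflated until it reaches a pole. The next theorem locates the breakdown for every $\eta$. Define
$$\vartheta=\frac{1-\eta}{1+\nu},\qquad \alpha_0=\frac{\eta\,\vartheta}{\eta+\nu},\qquad \alpha_+=\Big(1-\sqrt{\frac{\nu}{1+\nu}}\Big)^2,\qquad \eta_c=\sqrt{\nu(1+\nu)}-\nu.$$

**Theorem 5.2.** *Consider CS, and suppose $T\subseteq\hat T(a_1)$ w.h.p. for some $a_1=o(n/\sqrt L)$.*

*(i) W.h.p.,*
$$c\,n(\eta+L^{-1/2})\le\hat a\le C\,n(\eta+L^{-1/2}).$$

*(ii) In an isotropic model with $\eta\to0$,*
$$\hat a=(1+o_P(1))\,\frac{n}{2\nu(1+\nu)}\Big(\eta+\sqrt{\eta^2+2\nu/L}\Big).$$

*(iii) In the isotropic additive model with fixed $\eta>0$, we have $\hat a/n\to_P\alpha^*$. Here $\alpha^*=\alpha_0$ if $\eta<\eta_c$, and $\alpha^*=\alpha_+$ otherwise.*

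**Remark 5.1.** In the isotropic additive model, nested sets fixed in advance break down at about $\alpha_+n$. Screening therefore lowers the limiting fraction exactly when $\eta<\eta_c$. When $\eta=0$, part (ii) gives
$$\hat a\sim \frac{n}{(1+\nu)\sqrt{2\nu\log(p/n)}}.$$
Parts (i) and (ii) cover missing covariates. So that loss, described as convex in Section 4 of KKCL, need not be convex even on a screened set of size $o(n)$.

**Remark 5.2.** Consider the customary size $a=n/\log n$ in an isotropic model with $s=o(a)$. If $\eta>0$ is fixed and $p=n^{1+\varsigma}$ for fixed $\varsigma>0$, then (5.1) gives $\theta\to_P1/\{1+2(1+\nu)\varsigma\eta\}$. The refit is inconsistent although every relevant covariate was retained.

Limits in $L$ are approached slowly. The following version keeps $p/n$ finite.

**Proposition 5.1.** *Consider CS in the isotropic additive model with fixed $\eta$ and $s=o(n)$. In place of $p/n\to\infty$, assume $a/n\to\alpha\in(0,\alpha_+)$ and $a/p\to P(|N|\ge z)>0$, where $N$ is standard normal. Put $\psi=E(N^2\mid|N|\ge z)$. Let $\phi$ be the smaller root of $\phi(1-\nu\phi)=(1+\nu)\alpha(1+\phi)$, and put*
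$$\Delta=r+(\eta-\nu\phi)\frac{1+\psi\phi}{1+\phi}.$$
*If $\Delta<0$, then $Q$ is unbounded below on $\mathbb R^A$ w.h.p. If $\Delta>0$, then $\tilde\beta$ exists w.h.p. and $\theta\to_P1/\Delta$.*

### 5.1 Application to the refit with a nonnegative variance estimate

In this subsection the errors are additive. The quantity $\hat\sigma^2+2\inf_{\mathbb R^A}Q$ estimates $\sigma_\varepsilon^2$, and it is nonnegative exactly when $K_A$ is positive semidefinite. When this fails, the classical remedy is to reduce the correction (Fuller, 1987, Chapter 2). Set
$$\hat\lambda=\max\{\lambda\le1:\ S_A-\lambda\Sigma_{w,A}\succeq0\},\qquad \check\beta=\big(Z_A'Z_A/n-\hat\lambda\Sigma_{w,A}\big)^{-1}\hat\gamma_A,$$
where $Z_A$ contains the columns in $A$. Like $\tilde\beta$, this estimator is unpenalized and uses only the selected block of $\Sigma_w$. Below, $\angle$ is the angle between lines in the inner product of $\Sigma_x$.

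**Theorem 5.3.**

*(i) Let $a<n$. Conditionally on $(y,\hat\gamma)$, the joint law of $\hat\lambda$ and, on $\{\hat\lambda<1\}$, of the line spanned by $\check\beta$, is the same as if the selected set had been fixed in advance. This holds for every $n$ and $p$.*

*(ii) There are constants $C_1,c_1$ such that, if $a/\sqrt n\to\infty$ and $C_1\eta n\le a\le c_1n$, then w.h.p.*
$$\hat\lambda<1\qquad\text{and}\qquad\tan^2\angle(\check\beta,\beta_0)\le Ca/n.$$
*If also $a=O(n/\sqrt L)$, then $\|\check\beta-\beta_0\|^2=O_P(a/n)$.*

*(iii) For CS with fixed $\eta>0$, $aL/n\to\infty$ and $a=O(n/\sqrt L)$, we have $\check\beta=\tilde\beta$ w.h.p. and $\angle(\check\beta,\beta_0)\to_P\pi/2$.*

Thus, for small fixed $\eta$ and any design allowed by (C1), the refit is asymptotically orthogonal to $\beta_0$ at $a=n/\sqrt L$. At the larger size $C_1\eta n$, which adds only false positives, its angle with $\beta_0$ is $O(\sqrt\eta)$. In the isotropic model the change is a jump.

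**Theorem 5.4.** *Consider CS in the isotropic additive model, with fixed $\eta\in(0,\eta_c)$ and $a/n\to\alpha$. Then $\alpha_0<\vartheta^2$, and*
$$\|\check\beta-\beta_0\|^2\to_P\begin{cases}1-\eta=\|\beta_0\|^2,&0<\alpha<\alpha_0,\\[1mm] \dfrac1{1-\eta}\Big\{\eta^2+\dfrac{\alpha(1-\vartheta)}{\vartheta^2-\alpha}\Big\},&\alpha_0<\alpha<\vartheta^2.\end{cases}$$

For small $\eta$, the limiting error falls from $1-\eta$ to $\eta+O(\eta^2)$ as $\alpha$ passes $\alpha_0$.

**Remark 5.3.** The results require Gaussian covariates, and independent ones in the missing data model. The jump in Theorem 5.4 is a phenomenon of very large $p$. In Corollary 5.2 the strongest shrinkage factor is $1/\{1+\eta_0^2/(2\nu)\}$, which is far from one only if $\eta^2L/\nu$ is appreciable.

## 6. Appendix

We use three standard facts. The first two follow from the net argument in Vershynin (2012, Section 5.4), and the third from Gaussian tail bounds.

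**(F1)** Let $G$ have at most $n$ independent centered rows of bounded sub-Gaussian norm, and at most $a\le n$ columns. Then $\|G'G-EG'G\|\le C\sqrt{an}$ with probability at least $1-2\exp(-a)$.

**(F2)** An $n_1\times n_2$ matrix with independent centered rows of bounded sub-Gaussian norm has norm at most $C(\sqrt{n_1}+\sqrt{n_2}+u)$ with probability at least $1-2\exp(-u^2)$.

**(F3)** If $p/m\to\infty$, the sum of the $m$ largest of $p$ independent $\chi_1^2$ variables is $(2+o_P(1))m\log(p/m)$. Its mean is at most $Cm\log(p/m)$.

Write $\bar y=y/\|y\|$ and $\Pi=I-\bar y\bar y'$. Let $U$ be an $a\times(a-1)$ matrix, determined by $A$, with
$$U'\Sigma_{x,A}U=I,\qquad U'\gamma_A=0.$$
Then $\|U\|\le C$ and $UU'=\Sigma_{x,A}^{-1}-\beta_0\beta_0'/r$. Hence $t=\|\zeta\|^2$, where $\zeta=U'h_A$.

In the isotropic models we take $U=\operatorname{diag}(U_T,I_F)$, where $F=A\setminus T$, and split vectors into a $T$ part and an $F$ part. Under CS, on the event $T\subseteq A$, the set $F$ consists of the $m$ largest $|h_j|$ with $j\notin T$. We then take this as the definition of $F$.

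### 6.1 Proofs for Section 4

**Proof of Lemma 4.1.** Write $Z=y\gamma'+E$, where the rows of $E$ are i.i.d. $\mathcal N(0,\Psi)$ and independent of $y$. Then $g=E'\bar y/\sqrt n$ and $nS=E'\Pi E$. Given $y$, rotate $\mathbb R^n$ so that $\bar y$ is the first basis vector. Now $\sqrt n\,g'$ is the first row of the rotated matrix, and $nS$ is the Gram matrix of the other rows. Their joint law does not depend on $y$. ∎

**Proof of Lemma 4.2. Case 1: Additive Error.** Let $\|v\|_{(a)}$ be the Euclidean norm of the $a$ entries of $v$ largest in magnitude. By Jensen's inequality, the expected norm of a centered Gaussian vector increases with its covariance.

Since $\zeta=U'g_A$, we have $t\le C(\|g_T\|^2+\|g_{T^c}\|_{(m)}^2)$. Part (i) follows from $\Psi\preceq CI$ and (F3).

In the isotropic model the $h_j$, $j\notin T$, are i.i.d. $\mathcal N(0,(1+\nu)/n)$, and $t=O_P(s/n)+\sum_{j\in F}h_j^2$. This gives (ii).

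For (iii), let $g^\circ=g+\gamma N/\sqrt n$ with $N$ an independent standard normal, so that $g^\circ\sim\mathcal N(0,\Sigma_z/n)$. Since $\|\gamma\|\le C$,
$$\|h_A\|=\|h\|_{(a)}=\|g^\circ\|_{(a)}+O_P(1).$$
Here $\log(p/a)\sim L$, so $E\|g^\circ\|_{(a)}\asymp\sqrt{aL/n}\to\infty$ by (F3). Gaussian concentration shows that the fluctuations are $O_P(n^{-1/2})$. Since $h'\beta_0=O_P(1)$, the definition of $t$ gives (iii).

**Case 2: Missing Covariates.** For $j\notin T$, let $W_j$ and $X_j$ denote columns, and put
$$\pi_j=\frac{W_j\circ\bar y}{\|W_j\circ\bar y\|},\qquad N_j=\pi_j'X_j.$$
Given $(X_T,\varepsilon,W)$, the $N_j$ are i.i.d. standard normal. W.h.p. $\|\bar y\|_\infty\le C\sqrt{\log n/n}$. Hoeffding's inequality and a union bound then give $\|W_j\circ\bar y\|^2=q+o_P(1)$ uniformly in $j\notin T$. Hence, uniformly,
$$h_j=\frac{N_j\|W_j\circ\bar y\|}{q\sqrt n}=(1+o_P(1))N_j\sqrt{\frac{1+\nu}n}.$$
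Also $\hat\sigma\zeta_T=U_T'(\hat\gamma_T-\beta_0)$ has norm $O_P(\sqrt{s/n})$, because each $\hat\gamma_j$ has variance at most $C/n$. All three claims follow from (F3) and $s=o(a)$. ∎

By part (i) and (C3),
$$t=O_P(a\log p/n)=O_P(\log p),\qquad t+t^2=o_P(a).\tag{6.1}$$

### 6.2 Proofs for Section 5

We need one algebraic and one probabilistic lemma. Put
$$h_0=h'\beta_0,\qquad k_0=\beta_0'K\beta_0,\qquad \xi=U'K_A\beta_0,\qquad M=U'K_AU.$$
When $M$ is positive definite, also put
$$k=k_0-\xi'M^{-1}\xi,\qquad \ell=h_0-\zeta'M^{-1}\xi,\qquad \hat t=\zeta'M^{-1}\zeta,\qquad D=\ell^2+k(1+\hat t).$$

**Lemma 6.1.** *Suppose $M$ is positive definite. If $D<0$, then $\Gamma_A$ has a negative eigenvalue. If $D>0$, then $\Gamma_A$ is positive definite and*
$$\tilde\beta=\frac{\hat\sigma}{D}\big\{\ell\beta_0+UM^{-1}(k\zeta-\ell\xi)\big\}.\tag{6.2}$$

**Proof.** Every $b\in\mathbb R^A$ can be written uniquely as $b=\theta(\beta_0-UM^{-1}\xi)+Uv$. In these coordinates,
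$$2Q(b)+\hat\sigma^2=b'Kb+(h'b-\hat\sigma)^2=k\theta^2+v'Mv+(\ell\theta+\zeta'v-\hat\sigma)^2.$$
This is strictly convex in $v$, with minimizer $v=M^{-1}\zeta(\hat\sigma-\ell\theta)/(1+\hat t)$. The minimum over $v$ is
$$k\theta^2+(\ell\theta-\hat\sigma)^2/(1+\hat t),$$
in which $\theta^2$ has coefficient $D/(1+\hat t)$. This proves the claims about $\Gamma_A$. If $D>0$, the minimizer is $\theta=\hat\sigma\ell/D$, and then $v=\hat\sigma kM^{-1}\zeta/D$. ∎

Let $\delta_n=0$ under (C1), and $\delta_n=\log p\sqrt{\log n/n}$ under (C2). By (C3) and (6.1), $\delta_n\to0$ and $\delta_n^2t\to_P0$.

**Lemma 6.2.**

*(a) $\hat\sigma-1$, $h_0-r$ and $k_0-\eta r$ are $O_P(n^{-1/2})$.*

*(b) $\|M-I\|\le C(\sqrt d+\delta_n)$ w.h.p.*

*(c) $\|\xi\|^2=(1+o_P(1))\,\omega d$.*

*(d) $\zeta'\xi=o_P\big(\sqrt{d\min(1,t)}\big)$.*

**Proof.** The quantities $\hat\sigma^2$, $\hat\gamma'\beta_0$ and $\beta_0'\Gamma\beta_0$ are averages of i.i.d. variables with bounded variances and means $1$, $r$ and $r$. Since $k_0=\beta_0'\Gamma\beta_0-h_0^2$, part (a) follows.

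**Case 1: Additive Error.** Condition on $(y,h)$, which fixes $A$, $U$ and $\zeta$. Put $\Omega=U'\Sigma_{z,A}U$ and $f=U'\Sigma_{w,A}\beta_0$. Direct calculation gives
$$U'\Psi_AU=\Omega,\qquad U'\Psi_A\beta_0=f,\qquad \beta_0'\Psi\beta_0=\omega,\qquad \operatorname{tr}\Omega=nd+O(1).$$
By Lemma 4.1 we may write
$$M-I=G'G/n-\Omega,\qquad \xi=G'e/n-f.\tag{6.3}$$
Here the $n-1$ rows $(G_i,e_i)$ are i.i.d. centered Gaussian, with $\operatorname{Cov}(G_i)=\Omega$, $\operatorname{Cov}(G_i,e_i)=f$ and $\operatorname{Var}(e_i)=\omega$. Part (b) follows from (F1). Given $e$,
$$\xi\sim\mathcal N\Big(\Big(\frac{\|e\|^2}{n\omega}-1\Big)f,\ \ \frac{\|e\|^2}{n^2}\Big(\Omega-\frac{ff'}\omega\Big)\Big).$$
The mean has norm $O_P(n^{-1/2})$. The covariance has norm $O_P(1/n)$ and trace $(1+o_P(1))\omega d$. As $a\to\infty$, this gives (c). It also gives $\zeta'\xi=O_P(\sqrt{t/n})$, which implies (d) by (6.1).

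**Case 2: Missing Covariates.** We have $\xi_T=U_T'(\Gamma_T-I)\beta_0-h_0\zeta_T$, and each entry of $(\Gamma_T-I)\beta_0$ is centered with variance at most $C/n$. So $\|\xi_T\|$ and $\|\zeta_T\|$ are $O_P(\sqrt{s/n})=o_P(\sqrt d)$. The $T$ parts are therefore negligible in (c) and (d).

Let $\mathcal H$ be generated by $X_T$, $\varepsilon$, $W$ and the $N_j$. It determines $F$, $\zeta$ and $e=\Pi Z\beta_0$. With new independent standard normals $N_j^*$, set
$$X_j^*=X_j+(N_j^*-N_j)\pi_j,\qquad Z_j^*=W_j\circ X_j^*/q\qquad(j\notin T).$$
The $X_j^*$ are i.i.d. standard Gaussian vectors independent of $\mathcal H$. Since $W_j\circ\pi_j=\pi_j$ and $\Pi\bar y=0$, we have $\Pi Z_F=\Pi(Z_F^*+B)$, where $B$ has columns
$$B_j=\tau_j\,(W_j-q\mathbf 1)\circ\bar y,\qquad \tau_j=\frac{N_j-N_j^*}{q\|W_j\circ\bar y\|}.$$

W.h.p. $\max_j|\tau_j|\le C\sqrt{\log p}$. By (F2) and a union bound, w.h.p. every set of $m$ columns of $W-q\mathbf 1\mathbf 1'$ has norm at most $C\sqrt{n\log p}$. Together with the bound on $\|\bar y\|_\infty$, this gives
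$$\|B\|\le C\sqrt n\,\delta_n\quad\text{w.h.p.}\tag{6.4}$$

Next, $\|e\|^2/n=\omega+o_P(1)$ and $\sum_ie_i^4=O_P(n)$. For $j\notin T$, the column $W_j$ is independent of $(y,e)$. Hoeffding's inequality therefore gives, uniformly in $j\notin T$,
$$\|W_j\circ e\|^2=(1+o_P(1))qn\omega,\qquad |B_j'e|=O_P(\sqrt n\,\delta_n).$$
Thus $\xi_F=Z_F'e/n$ differs from $Z_F^{*\prime}e/n$ by $O_P(\delta_n\sqrt d)$ in norm. Given $\mathcal H$, the latter vector has independent centered Gaussian entries with variances $(1+o_P(1))\omega(1+\nu)/n$. This proves (c). It also gives $\zeta_F'\xi_F=O_P(\sqrt{t/n}+\delta_n\sqrt{td})$, which proves (d).

For (b), let $Z^\circ=(Z_TU_T,Z_F^*)$. Apply (F1) to the first block, and to the second block conditionally on $\mathcal H$. Each diagonal block of $Z^{\circ\prime}Z^\circ/n$ is then within $C(\sqrt d+\delta_n)$ of $(1+\nu)I$ w.h.p. By (F2), conditionally on $\mathcal H$,
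$$\|Z_F^{*\prime}(Z_TU_T,\sqrt n\,\bar y)\|/n\le C\sqrt d\quad\text{w.h.p.}$$
Since $U_T'Z_T'\bar y/\sqrt n=\zeta_T$, it follows that $\|Z^{\circ\prime}\Pi Z^\circ/n-(1+\nu)I\|\le C(\sqrt d+\delta_n)$ w.h.p. Finally,
$$M=U'(Z_A'\Pi Z_A/n-\hat\Sigma_{w,A})U,$$
and $\|\hat\Sigma_w-\nu I\|\le C\delta_n$ w.h.p. by Bernstein's inequality. Now (6.4) gives (b). ∎

**Proof of Theorem 5.1.** Here $d\to0$, and Lemma 4.2(i) gives $td=O_P(1)$. Put $\varrho=\sqrt d+td$. By Lemma 6.2,
$$|\zeta'M^{-1}\xi|\le|\zeta'\xi|+\|M^{-1}-I\|\sqrt t\,\|\xi\|=o_P(\sqrt d)+O_P(d\sqrt t).\tag{6.5}$$
This is $o_P(\varrho)$, since $d\sqrt t\le d^{1/4}\varrho$. By (6.1), $(1+t)/\sqrt n=o_P(\sqrt d)$. Lemma 6.2 now yields
$$\ell=r+o_P(\varrho),\qquad k=r\kappa+o_P(d)+O_P(n^{-1/2})=\eta r+o_P(\varrho),$$
$$k\hat t=(1+o_P(1))\,r\kappa t+o_P(\varrho).$$
As $r^2+\eta r=r$, we obtain
$$D=r(1+\kappa t)+o_P(1+|\kappa|t).$$
On $|1+\kappa t|\ge c_*$ this equals $(1+o_P(1))r(1+\kappa t)$. Lemma 6.1 gives part (i), the existence claim in (ii), and the formula for $\theta=\hat\sigma\ell/D$.

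Since $d\sqrt t=O_P(\sqrt d)$, the vector $k\zeta-\ell\xi$ differs from $r(\kappa\zeta-\xi)$ by $o_P(\sqrt d)$ in norm. By Lemma 6.2(c) and (d),
$$\|\kappa\zeta-\xi\|^2=(1+o_P(1))(\kappa^2t+\omega d).$$
With (6.2) this proves the second formula in (5.1). Lastly,
$$D(\theta-1)=\ell(\hat\sigma-\ell)-k-k\hat t=-(1+o_P(1))\,r\kappa t+o_P(\varrho).$$
Substituting in $\|\tilde\beta-\beta_0\|_x^2=r(\theta-1)^2+\|\beta_\perp\|_x^2$ proves (5.2). ∎

**Proof of Corollaries 5.1 and 5.2.** In Corollary 5.1, $t\to_P0$. Hence $\kappa^2t=\eta^2t+o_P(d)$, and (5.2) equals $(1+o_P(1))(\omega d+\eta^2t)$. Now apply Lemma 4.2.

In Corollary 5.2, $t=(2+o_P(1))Ld$ and $\omega/r\to\nu$. So $\kappa t\to_P2u(\eta_0-\nu u)$ and $\kappa^2t\to_P0$. Now apply (5.1). ∎

**Proof of Theorem 5.2(i) and (ii).** By Lemma 6.2(b), choose $c_1<1$ such that $\|M-I\|\le1/10$ w.h.p. whenever $a\le c_1n$. Write $\Xi=\|\xi\|^2$, which is of order $a/n$ w.h.p. For such $a$,
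$$\tfrac{10}{11}\Xi\le\xi'M^{-1}\xi\le\tfrac{10}9\Xi,\qquad \tfrac{10}{11}t\le\hat t\le\tfrac{10}9t,\qquad |\ell-r|\le\tfrac19\sqrt{\Xi t}+o_P(1).\tag{6.6}$$
Take $a=\lfloor un(\eta+L^{-1/2})\rfloor$ with $u$ fixed. Then $a/a_1\to\infty$ and $aL/n\to\infty$, so Lemma 4.2(iii) applies when $a\le c_1n$. The constants below do not depend on $u$. Cases that depend on $n$ are treated along subsequences.

Let $u$ be small. If $\eta\ge L^{-1/2}$, then $\Xi\le Cu\eta$ and $\eta\sqrt n\to\infty$, so $k>0$ and $D>0$ w.h.p. If $\eta<L^{-1/2}$, then $\Xi(1+t)\le Cu^2+o_P(1)$. By (6.1) and (6.6),
$$D\ge(r-Cu)^2-Cu^2-o_P(1),$$
which is positive w.h.p. In both cases $\hat a>a$ w.h.p.

Let $u$ be large and suppose $a\le c_1n$. Then w.h.p. $\Xi\ge10\eta$ and $\Xi t\ge cu^2$, and also $\Xi\sqrt n\to_P\infty$. Hence $k\le-3\Xi/4$, and (6.6) gives
$$D\le3+\tfrac2{81}\Xi t-\tfrac23\Xi t<0\quad\text{w.h.p.}$$
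So $\hat a\le a$. If instead $a>c_1n$, use $\hat a\le n+1$, which holds because any $n+1$ columns of $Z$ are linearly dependent. This proves (i).

For (ii), let $d^*$ be the positive root of $1+2L\eta d-2L\nu d^2=0$. Take $a=\lfloor und^*/(1+\nu)\rfloor$ with fixed positive $u\ne1$. Then $d\to0$, $\eta=O(d)$, $Ld^2$ is bounded away from zero, and $t=(2+o_P(1))Ld$. Lemma 6.2 gives $\ell=1+o_P(\sqrt{td})$ and $k=\eta-\nu d+o_P(d)$. Therefore
$$D=1+2Ld(\eta-\nu d)+o_P(Ld^2)=(1-u)(1+2\nu uLd^{*2})+o_P(Ld^{*2}).$$
W.h.p. this has the sign of $1-u$. Hence $\hat a=(1+o_P(1))nd^*/(1+\nu)$, which is (ii). ∎

**Proof of Proposition 5.1.** Lemma 6.2(a) and the representation (6.3) do not use $p/n\to\infty$. Here $f=0$, so $G$ and $e$ are independent. We have $M=G'G/n-\nu I$, and given $G$, $\xi\sim\mathcal N(0,\omega(M+\nu I)/n)$.

We use the Bai–Yin and Marchenko–Pastur theorems; see Bai and Silverstein (2010). Since $\alpha<\alpha_+$, the eigenvalues of $M$ stay in a compact subset of $(0,\infty)$ w.h.p. Moreover $a^{-1}\operatorname{tr}M^{-1}\to_P\mu$, the smaller solution of
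$$\frac1\mu=\frac{1+\nu}{1+(1+\nu)\alpha\mu}-\nu.$$
Thus $(1+\nu)\alpha\mu=\phi$ and $\alpha(1+\nu\mu)=\phi/(1+\phi)$.

The law of large numbers gives $t\to_P(1+\nu)\alpha\psi$. The matrix $M$ is orthogonally invariant and independent of $\zeta$, so $\hat t\to_P\psi\phi$. From the conditional law of $\xi$,
$$\xi'M^{-1}\xi\to_P\omega\phi/(1+\phi),\qquad \zeta'M^{-1}\xi\to_P0.$$
So $\ell\to_Pr$, $k\to_Pr(\eta-\nu\phi)/(1+\phi)$ and $D\to_Pr\Delta$. Apply Lemma 6.1. ∎

**Proof of Theorem 5.3.** Given $(y,h)$, Lemma 4.1 shows that $S_A$ has the same law as for a fixed set. This law has a density, since $a<n$. So on $\{\hat\lambda<1\}$, almost surely the kernel of $S_A-\hat\lambda\Sigma_{w,A}$ is spanned by a single vector $b$, and $h'b\ne0$. Since $Z_A'Z_A/n=h_Ah_A'+S_A$,
$$\check\beta=\hat\sigma\,b/(h'b).\tag{6.7}$$
Both $\hat\lambda$ and the line through $b$ are functions of $S_A$. This proves (i).

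For (ii), take $c_1$ as above, and take $C_1$ so large that $\Xi\ge10\eta$ w.h.p. As before $k\le-3\Xi/4$. Since
$$k=\min_v(\beta_0+Uv)'K_A(\beta_0+Uv),$$
we get $\hat\lambda<1$. Because $M$ is positive definite, the kernel vector can be scaled to $b=\beta_0+Uv$. Then
$$-(1-\hat\lambda)\,b'\Sigma_wb=b'Kb=k_0+2\xi'v+v'Mv.\tag{6.8}$$
The left side is negative and $k_0\ge-o_P(\Xi)$. Hence $0.9\|v\|^2\le2\sqrt\Xi\,\|v\|+o_P(\Xi)$, so $\|v\|\le3\sqrt\Xi$ w.h.p. This proves the bound on $\tan^2\angle(\check\beta,\beta_0)=\|v\|^2/r$.

Now let $a=O(n/\sqrt L)$. The right side of (6.8) is at least $k\ge-Cd$ w.h.p., and $b'\Sigma_wb\ge c$. So $1-\hat\lambda=O_P(d)$. The kernel equation gives
$$\xi+Mv+(1-\hat\lambda)U'\Sigma_{w,A}b=0,$$
and hence $\|v+M^{-1}\xi\|=O_P(d)$. By (6.5) and $td=O_P(1)$, we get $h'b=h_0+\zeta'v=r+O_P(\sqrt d)$. Since $1-r=\eta=O(d)$, (6.7) completes the proof of (ii).

In (iii), $k\to_P\eta r>0$, so w.h.p. $K_A$ is positive definite and $\hat\lambda=1$. Also $\kappa\to\eta$, and $t\to_P\infty$ by Lemma 4.2(iii). By (5.1) the squared tangent is $(1+o_P(1))(\omega d+\kappa^2t)/r$, which tends to infinity in probability. ∎

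The last proof uses the following result. The eigenvalue limit is due to Baik and Silverstein (2006). For the eigenvector see Benaych-Georges and Nadakuditi (2011), which extends the formula of Paul (2007) to spikes below the bulk.

**Lemma 6.3.** *Take $n$ independent centered Gaussian vectors in $\mathbb R^a$ with covariance $I-\vartheta v_0v_0'$, where $\|v_0\|=1$, $\vartheta\in(0,1)$ is fixed, and $a/n\to\alpha\in(0,1)$. The least eigenvalue of their sample covariance converges in probability to $(1-\vartheta)(1-\alpha/\vartheta)$ if $\alpha<\vartheta^2$, and to $(1-\sqrt\alpha)^2$ otherwise. In the first case its unit eigenvector $b$ satisfies*
$$(b'v_0)^2\to_P\frac{1-\alpha/\vartheta^2}{1-\alpha/\vartheta}.$$

**Proof of Theorem 5.2(iii) and Theorem 5.4.** Let $a/n\to\alpha\in(0,1)$ and condition on $(y,h)$. We have $\Psi_A=(1+\nu)(I-\vartheta\beta_0\beta_0'/r)$ and $(1+\nu)(1-\vartheta)=\eta+\nu$. By Lemmas 4.1 and 6.3, the least eigenvalue of $S_A$ tends to
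$$\Lambda(\alpha)=\begin{cases}(\eta+\nu)(1-\alpha/\vartheta),&\alpha<\vartheta^2,\\(1+\nu)(1-\sqrt\alpha)^2,&\alpha\ge\vartheta^2.\end{cases}$$
This function is continuous and strictly decreasing. The inequality $\alpha_0<\vartheta^2$ is equivalent to $\eta^2+2\eta\nu<\nu$, that is, to $\eta<\eta_c$. So $\Lambda(\alpha)=\nu$ exactly at $\alpha=\alpha^*$. We also have $\|K_A\|=O_P(1)$, and $\|h_A\|\to_P\infty$ by Lemma 4.2(iii).

If $\alpha<\alpha^*$, the least eigenvalue of $K_A=S_A-\nu I$ has a positive limit. So w.h.p. $\Gamma_A$ is positive definite and $\hat\lambda=1$. In that event
$$\check\beta=\tilde\beta=\frac{\hat\sigma K_A^{-1}h_A}{1+h_A'K_A^{-1}h_A},$$
whose norm is $O_P(1/\|h_A\|)=o_P(1)$. This proves the first case of Theorem 5.4.

If $\alpha>\alpha^*$, let $b$ be a unit eigenvector for the least eigenvalue of $S_A$. The law of $S_A$ is invariant under orthogonal maps fixing $\beta_0$. So the component of $b$ orthogonal to $\beta_0$ spans a uniformly distributed line, and (6.1) gives
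$$h'b=(b'\beta_0)h_0/r+O_P(\sqrt{t/a})=b'\beta_0+o_P(1).\tag{6.9}$$
The vector $b_1=b-(h'b)h_A/\|h_A\|^2$ is orthogonal to $h_A$, and $\|b_1-b\|\to_P0$. Hence
$$b_1'\Gamma_Ab_1=b_1'K_Ab_1\to_P\Lambda(\alpha)-\nu<0.$$
This completes the proof of Theorem 5.2(iii).

Finally, let $\alpha_0<\alpha<\vartheta^2$. Then $\hat\lambda<1$ w.h.p. By Lemma 6.3,
$$\frac r{(b'\beta_0)^2}\to_P1+\frac{\alpha(1-\vartheta)}{\vartheta^2-\alpha}.$$
Equations (6.7) and (6.9) give $\|\check\beta-b/(b'\beta_0)\|\to_P0$. Therefore
$$\|\check\beta-\beta_0\|^2=\frac1{(b'\beta_0)^2}-2+r+o_P(1)\to_P\frac1r\Big\{\eta^2+\frac{\alpha(1-\vartheta)}{\vartheta^2-\alpha}\Big\}.\qquad∎$$
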